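# PRIMAL-DUAL GRADIENT STRUCTURE ALONG ROUND RIDGES: A NORMAL FORM; THE GENERIC NUMBER OF MULTIPLIERS; LINKS TO NONSINGULAR BILINEAR MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a primal-dual gradient structure, one fixed multiplier set generates the subdifferentials at all points of a manifold. We ask how large this set must be when the subdifferentials change shape. We consider functions that are smooth in polar coordinates around a manifold of dimension $d\ge1$ and codimension $k\ge2$, and whose subdifferentials on it are $k$-dimensional with smooth, positively curved boundaries. Locally, every such function is a smooth function plus a convex function of $k+d\#(k-1)$ smooth functions vanishing on the manifold. Here $a\#b$ is the least dimension of the target of a nonsingular bilinear map on $\mathbb R^a\times\mathbb R^b$. This gives a primal-dual gradient structure with that many free multipliers. For generic functions of the class, including some convex semialgebraic ones, no structure along the manifold has fewer. In particular, $d+k$ multipliers suffice for the whole class if and only if the sphere $S^{d-1}$ carries $k-2$ independent vector fields.

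**Key words.** $\mathcal{VU}$-decomposition, partial smoothness, composite functions, nonsingular bilinear maps.

**AMS subject classifications.** Primary: 49J52, 90C31; Secondary: 52A20, 57R25

## 1. Introduction and motivation

The primal-dual gradient (`pdg`) structure of Mifflin and Sagastizábal [12], [13] describes subgradients by means of finitely many $C^2$-functions and a convex multiplier set $\Delta$. The set $\Delta$ does not depend on the point. Along a manifold where all the functions are active, every subdifferential is therefore an affine image of the same convex set.

For a maximum of smooth functions or a maximum eigenvalue, the formula for the function supplies $\Delta$. In general, however, the subdifferentials along an active manifold need not be affinely equivalent. This raises the question studied here: *can one multiplier set still produce all of them, and how many dimensions does it need?*

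We answer it for functions with a *round ridge*, that is, a conical singularity with smooth, positively curved cross-sections, along a manifold $\mathcal M$ of dimension $d\ge1$ and codimension $k\ge2$. The answer is

$$N(d,k):=k+d\#(k-1),$$

where $\#$ is the function from the theory of nonsingular bilinear maps. There are two main results.

- Near any point of a round ridge there are smooth coordinates $(u,y,t)\in\mathbb R^d\times\mathbb R^{k-1}\times\mathbb R$, with $\mathcal M=\{y=0,\ t=0\}$, in which
$$f=f_0+\theta\big(y,\,t,\,\beta(u,y)\big).$$
Here $f_0$ is smooth, $\theta$ is convex, and $\beta$ is any nonsingular bilinear map chosen in advance (Theorem 4.5). This yields a `pdg` structure with $N(d,k)$ free multipliers.
- After almost every small perturbation from a certain finite-dimensional space, no `pdg` structure along $\mathcal M$ has fewer (Theorem 5.3).

Thus the count is governed by the same algebra and topology as division algebras and vector fields on spheres. For example, when $k=9$ the count is $17$ for every $d\le8$, thanks to the octonions, and it is $25$ for $d=9$.

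The closest work in optimization mostly goes from a given structure to its consequences. A regular `pdg` function with a suitably feasible basic index set is partly smooth in the sense of Lewis [10], by [13, Theorem 7.4]. A. Shapiro [16] obtains partial smoothness for nondegenerate compositions of a sublinear function with a smooth map. Hare [8] compares these classes and shows that they differ. Calculus for composite functions is developed in [9], [11], and second-order theory for partly smooth functions in [7]. We construct the structure from intrinsic data and determine its least generic size, which to our knowledge has not been done. Note that any lower-$C^2$ function is locally convex plus smooth [15, Theorem 10.33]. The content of the normal form is that $\mathcal M$ is a *fiber* of the inner map.

Several of our ideas have precedents in geometry. Bessaga [2] proved that no finite-dimensional normed space contains all normed planes isometrically. Burago and Ivanov [3] embedded compact Finsler manifolds in finite-dimensional normed spaces, which also requires placing a family of unit spheres in convex position. The use of nonsingular bilinear maps to keep a family of subspaces apart is familiar from totally skew embeddings [6] and skew fibrations [14]. In our problem the subspaces may share one line, but generically they may not meet infinitesimally along infinitely many. This is why $k-1$ appears in the formula.

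Section 2 contains definitions and Section 3 gives examples, the last of which is followed through the paper. The normal form is proved in Section 4 and the lower bound in Section 5. Section 6 evaluates the count and restates the results for convex bodies and norms.

Smooth means $C^\infty$. The Clarke subdifferential is $\bar\partial f$. Subscripts such as $\Phi_z$ denote partial derivatives, and $\nabla_\omega$ is the gradient on the unit sphere. The positive constants $c$ and $C$ may change from line to line.

## 2. Structure, ridges and bilinear maps

### 2.1. `pdg` structure

We recall the definition in [13, Section 2.1]. The data are $C^2$-functions $f_0,\dots,f_{m_1}$ and $\varphi_1,\dots,\varphi_{m_2}$ on a ball $B$ about $\bar x$, a set $\mathcal P\subseteq B$, and a closed convex set $\Delta\subset\mathbb R^{m_1+1+m_2}$. Index the functions consecutively by $i=0,\dots,m_1+m_2$, and let $a_i(x)$ be their gradients. Call $f_i$ *active* at $x$ if $f_i(x)=f(x)$, and call $\varphi_\ell$ active if $\varphi_\ell(x)=0$. The data form a `pdg` structure for $f$ at $\bar x$ if the following hold.

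(i) All the functions are active at $\bar x$, and $\mathcal P$ contains every point of $B$ where all are active.

(ii) The first $m_1+1$ components of each $\alpha\in\Delta$ are nonnegative and sum to one. The first $m_1+1$ unit vectors lie in $\Delta$. For each $\ell$, some point of $\Delta$ has the multiplier of $\varphi_\ell$ as its only nonzero $\varphi$-multiplier.

(iii) At each $x\in\mathcal P$ some $f_i$ is active, and
$$\bar\partial f(x)=\Big\{\sum_i\alpha_ia_i(x):\ \alpha\in\Delta,\ \alpha_i=0\text{ for all inactive }i\Big\}.$$

The *size* of the structure is $m_1+m_2$, the number of free multipliers. The definition allows $\mathcal P$ to be a single point. We say that the structure is *along* $\mathcal M$ if $\mathcal P$ contains a neighborhood of $\bar x$ in $\mathcal M$.

We also use the following terms from [13, Sections 4 and 7]. The space $\mathcal V$ is the subspace parallel to $\bar\partial f(\bar x)$, and $\mathcal U=\mathcal V^\perp$. An index set $K\ni0$ is *basic* if the corresponding equations $f_i=f_0$ $(i\neq0)$ and $\varphi_\ell=0$ have independent gradients at $\bar x$. These equations define a manifold $\mathcal M_K$, and $K$ is *transversal* if their gradients span $\mathcal V$. A transversal $K$ is *primal feasible* if, near $\bar x$, the manifold $\mathcal M_K$ lies in $\mathcal P$ and the functions in $K$ are active on it. Finally, $K$ is *dual feasible* for a subgradient at $\bar x$ if that subgradient has a multiplier in $\Delta$ supported in $K$.

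### 2.2. Round ridges

Throughout, $\mathcal M\subset\mathbb R^n$ is a smooth manifold of dimension $d\ge1$ and codimension $k\ge2$. Smooth local coordinates $(u,v)\in\mathbb R^d\times\mathbb R^k$ are *adapted* if $\mathcal M=\{v=0\}$. We write $v=r\omega$ with $r\ge0$ and $|\omega|=1$.

**DEFINITION 2.1.** A function $f$ has a *round ridge* along $\mathcal M$ near $\bar x\in\mathcal M$ if, in adapted coordinates,

$$f(u,r\omega)=f(u,0)+r\,\Psi(u,r,\omega),\tag{2.1}$$

where $f(\cdot,0)$ is smooth, $\Psi$ is smooth up to $r=0$, and the homogeneous function
$$h(u,v):=|v|\,\Psi(u,0,v/|v|)$$
has $\nabla^2_{vv}h(u,\omega)$ positive definite on $\omega^\perp$ for all $u$ and $\omega$.

The definition does not depend on the coordinates. Indeed, other adapted coordinates have $v'=A(u,v)v$ with $A$ smooth and invertible. Hence $r'=r|A\omega|$ and $\omega'=A\omega/|A\omega|$ are smooth in $(u,r,\omega)$, and $h(u,\cdot)$ changes by a linear substitution and an added linear function. Adding a smooth function to $f$ also preserves the definition.

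A continuous function whose Hessian is positive semidefinite off a subspace of codimension at least two is convex, because the segments missing that subspace are dense. So, locally uniformly in $u$, the function $h(u,\cdot)-2c|\cdot|$ is convex for some $c>0$. Its gradient inequality reads

$$h(u,\omega)\ge\langle\nabla_vh(u,\omega_0),\omega\rangle+c|\omega-\omega_0|^2\qquad(|\omega|=|\omega_0|=1).\tag{2.2}$$

Taking $\omega_0=-\omega$ gives $h(u,\omega)+h(u,-\omega)>0$. Thus $h(u,\cdot)$ is the support function of a compact convex set $\mathcal C(u)\subset\mathbb R^k$ with nonempty interior.

**LEMMA 2.2.** *A function with a round ridge is locally Lipschitz and is smooth off $\mathcal M$. In adapted coordinates,*
$$\bar\partial f(u,0)=\{\nabla_uf(u,0)\}\times\mathcal C(u).$$
*In particular, $\mathcal V$ and $\mathcal U$ are the normal and tangent spaces of $\mathcal M$.*

*Proof.* For $r>0$,
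$$\nabla_uf=\nabla_uf(u,0)+r\Psi_u,\qquad\nabla_vf=(\Psi+r\Psi_r)\,\omega+\nabla_\omega\Psi.\tag{2.3}$$
These expressions are smooth up to $r=0$, where the second equals $\nabla_vh(u,\omega)$. The convex hull of the vectors $\nabla_vh(u,\omega)$ is $\mathcal C(u)$. Now apply [4, Theorem 2.5.1], omitting the null set $\mathcal M$. ∎

### 2.3. Nonsingular bilinear maps

A bilinear map $\beta:\mathbb R^a\times\mathbb R^b\to\mathbb R^m$ is *nonsingular* if $\beta(\xi,\eta)\ne0$ whenever $\xi\ne0$ and $\eta\ne0$. By compactness, $|\beta(\xi,\eta)|\ge c|\xi||\eta|$ in that case. The least possible $m$ is denoted by $a\#b$. Multiplication of polynomials gives the upper bound in

$$\max\{a,b\}\le a\#b\le a+b-1.\tag{2.4}$$

From now on, $\kappa:=d\#(k-1)$ and $N:=k+\kappa$.

## 3. Specific functions with round ridges

*Example* 3.1. Let $F:\mathbb R^n\to\mathbb R^k$ be a smooth submersion with $F(\bar x)=0$, and let $f_0$ be smooth. Then $f_0+|F|$ has a round ridge along $F^{-1}(0)$. The largest eigenvalue of a smooth symmetric matrix function has this form, with $k=2$, near a transversal double eigenvalue. The subdifferentials are ellipsoids, and size $k$ suffices.

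*Example* 3.2. With $F$ as above, let
$$f(x)=\max\{\langle g,F(x)\rangle:\ g\in G(x)\}.$$
Suppose that the convex bodies $G(x)$ have smooth, positively curved boundaries depending smoothly on $x$. Such functions arise in robust optimization when the uncertainty set depends on the decision. Taking $v=F(x)$ shows that $f$ has a round ridge. The formula provides no `pdg` structure, because the set of multipliers moves.

*Example* 3.3. Let $d=1$, $k=2$, $v=(y,t)$, and
$$f(u,y,t)=\sqrt{y^2+t^2}+\frac{u\,y^3}{y^2+t^2},\qquad f(u,0,0)=0.$$
For $\omega=(\sin\vartheta,\cos\vartheta)$ we have $h=1+u\sin^3\vartheta$ and $h+h_{\vartheta\vartheta}=1+2u\sin3\vartheta$. So the ridge is round for $|u|<1/2$. The sets $\mathcal C(u)$ are bodies of constant width, and $\mathcal C(0)$ is a disk.

## 4. A normal form

In this section $f$ has a round ridge near $\bar x$, and coordinates are centered at $\bar x$. We fix a nonsingular bilinear map $\beta:\mathbb R^d\times\mathbb R^{k-1}\to\mathbb R^\kappa$. We write
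$$v=(y,t)\in\mathbb R^{k-1}\times\mathbb R,\qquad\omega=(\eta,\omega_k),$$
so that $y=r\eta$. The points $\omega=\pm e_k$ are called the *poles*.

The convex function $\theta$ will be a supremum of affine minorants, one touching at each point. We first remove the dependence on $u$ at the poles. We then estimate separately in the $\mathcal U$ and $\mathcal V$ directions.

### 4.1. Normalization along an axis

**LEMMA 4.1.** *There are adapted coordinates and a smooth function $f_0$ such that $g:=f-f_0$ satisfies*
$$g(u,0,t)=|t|,\qquad\nabla_yg(u,0,t)=0\quad(t\ne0).$$

*Proof.* Start with any adapted coordinates. By (2.1) and (2.3), the restrictions of $f(u,0,t)$ and $\nabla_yf(u,0,t)$ to $\pm t>0$ are smooth up to $t=0$. Extend them smoothly across $t=0$ to $a_\pm(u,t)$ and $p_\pm(u,t)$, and set
$$f_\pm:=a_\pm+\langle p_\pm,y\rangle,\qquad f_0:=\tfrac12(f_++f_-),\qquad\tau:=\tfrac12(f_+-f_-).$$
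On $\mathcal M$ we have $\tau=0$ and $\tau_t=\frac12\big(h(u,e_k)+h(u,-e_k)\big)>0$. Hence $(u,y,\tau)$ are adapted coordinates, and $\tau$ has the sign of $t$ when $y=0$.

Near a point with $y=0$ and $\pm t>0$, we have $f-f_0-|\tau|=f-f_\pm$. This function and its gradient vanish on $\{y=0,\ \pm t>0\}$. Rename $\tau$ as $t$. ∎

Next we introduce a dilation parameter $\lambda$. Put $z=(u,\lambda)$ and define $\Phi$ by
$$g(u,\lambda y,t)=r\,\Phi(z,r,\omega).$$
For small $\varepsilon\in(0,1]$, the function $\Phi$ is smooth on
$$\mathcal D_\varepsilon:=\{|u|\le\varepsilon,\ 1\le\lambda\le2,\ 0\le r\le\varepsilon,\ |\omega|=1\}.$$
Let $H_{z,r}$ be the positively homogeneous extension of $\Phi(z,r,\cdot)$ to $\mathbb R^k$.

**LEMMA 4.2.** *For small $\varepsilon$ there are $c,C>0$ such that, on $\mathcal D_\varepsilon$,*

$$|\Phi_z|+|\Phi_{zz}|+|\Phi_{zr}|\le C|\eta|^2,\qquad|\nabla_\omega\Phi_z|\le C|\eta|,\qquad\Phi_\lambda\ge c|\eta|^2.\tag{4.1}$$

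*Moreover, $\Phi\ge c$, and $H_{z,r}-2c|\cdot|$ is convex.*

*Proof.* By Lemma 4.1, $\Phi=1$ and $\nabla_\omega\Phi=0$ at the poles, for all $z$ and $r$. So $\Phi_z$, $\Phi_{zz}$ and $\Phi_{zr}$ vanish there together with their $\omega$-gradients. Since $|\eta|$ is comparable to the distance from the nearer pole, the upper bounds follow. The convexity statement holds at $r=0$ by roundness, and for small $r$ by continuity of the Hessians.

Let $H=H_{z,0}$. Then $H(0,t)=|t|$ and $\nabla H(\pm e_k)=\pm e_k$. Inequality (2.2) for $H$, with $\omega_0$ the nearer pole, gives
$$H(\omega)\ge|\omega_k|+c|\eta|^2.$$
So $\Phi$ is bounded below by a positive constant for small $r$. By convexity,
$$\lambda\,\Phi_\lambda(z,0,\omega)=\langle\nabla_yH(\omega),\eta\rangle\ge H(\omega)-H(0,\omega_k)\ge c|\eta|^2.$$
Since $|\Phi_{\lambda r}|\le C|\eta|^2$, this bound persists for small $r$, with a smaller $c$. ∎

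### 4.2. Estimates in the $\mathcal U$ and $\mathcal V$ directions

Given $(r_0,\omega_0)$, we abbreviate
$$s:=|\omega-\omega_0|,\qquad E:=s^2+(r-r_0)^2.$$
The next lemma is the only place in this section where nonsingularity of $\beta$ is used.

**LEMMA 4.3.** *Let $\widetilde\Phi$ be a smooth function on $\mathcal D_\varepsilon$ satisfying* (4.1), *and let $\gamma>0$. For all large $L$, the function*
$$\psi(u,r,\omega):=\widetilde\Phi(u,\,1+L|u|^2,\,r,\omega),\qquad|u|\le1/L,$$
*has the following property. For each $(u_0,r_0,\omega_0)$ there is $p\in\mathbb R^\kappa$, with $|p|\le C$, such that for all $(u,r,\omega)$,*

$$\psi(u,r,\omega)\ge\psi(u_0,r,\omega)+\langle p,\beta(u-u_0,\eta)\rangle-\gamma E.\tag{4.2}$$

*Proof.* Take $L\ge1/\varepsilon$. On $|u|\le1/L$, the map $u\mapsto(u,1+L|u|^2)$ has derivative of norm at most $3$. Therefore, with constants independent of $L$,

$$|\psi_u|+|\psi_{ur}|\le C|\eta|^2,\qquad|\nabla_\omega\psi_u|\le C|\eta|,\qquad\psi_{uu}\succeq(2cL-C)|\eta|^2I.\tag{4.3}$$

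Let $\beta_\eta$ be the linear map $\xi\mapsto\beta(\xi,\eta)$. If $\eta_0\ne0$, the smallest singular value of $\beta_{\eta_0}$ is at least $c|\eta_0|$. So there is $p$ with
$$\beta_{\eta_0}^\top p=\psi_u(u_0,r_0,\omega_0),\qquad|p|\le C|\eta_0|.$$
If $\eta_0=0$, the choice $p=0$ has the same two properties.

Put $e(\omega):=\psi_u(u_0,r_0,\omega)-\beta_\eta^\top p$, so that $e(\omega_0)=0$. We claim that

$$|e(\omega)|\le C|\eta|\,s.\tag{4.4}$$

Note that $|\eta_0|\le|\eta|+s$. If $s\ge|\eta|$, then
$$|e(\omega)|\le C|\eta|^2+C|\eta||\eta_0|\le C|\eta|s.$$
If $s<|\eta|$, every point $\omega'$ on the shorter arc from $\omega_0$ to $\omega$ has $|\eta'|\le2|\eta|$. On that arc, $|\nabla_\omega e|\le C(|\eta'|+|p|)\le C|\eta|$. Integration proves (4.4).

By (4.3) and (4.4),
$$|\psi_u(u_0,r,\omega)-\beta_\eta^\top p|\le C|\eta|\,(s+|r-r_0|).$$
With $\delta=|u-u_0|$, Taylor's formula in $u$ now gives
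$$\psi(u,r,\omega)-\psi(u_0,r,\omega)-\langle p,\beta(u-u_0,\eta)\rangle\ge(cL-C)|\eta|^2\delta^2-C|\eta|\delta\,(s+|r-r_0|).$$
By Young's inequality, the right side is at least $-\gamma E$ once $L$ is large. ∎

The loss $\gamma E$ will be paid for by convexity in $v$. For $R\ge1/\varepsilon$, define
$$\Phi^a:=\Phi+Rr,\qquad\Phi^b:=(1+Rr^2)\,\Phi.$$
Both functions satisfy (4.1) on $\mathcal D_{1/R}$.

**LEMMA 4.4.** *For large $R$ there is $\gamma>0$ with the following property. For each $(z,r_0,\omega_0)\in\mathcal D_{1/R}$ with $r_0>0$, there are an affine function $A^a(v)$ and a function $A^b(v)=\langle q,v\rangle+a|v|^2$, with uniformly bounded coefficients, such that*

$$r\,\Phi^j(z,r,\omega)\ge A^j(r\omega)+\gamma\,rE\qquad(j=a,b)\tag{4.5}$$

*for all $r\le1/R$ and all $\omega$, with equality at $(r_0,\omega_0)$.*

*Proof.* We suppress $z$. All bounds are uniform in it.

For $j=a$, write $r\Phi=H_{z,0}(v)+r^2\Phi_1(r,\omega)$ with $\Phi_1$ smooth. The last term has a bounded Hessian in $v$ for $v\ne0$. So, for large $R$, the function $G(v):=r\Phi^a$ is such that $G-2c|v|-|v|^2$ is convex. Let $A^a$ be the tangent affine function of $G$ at $v_0=r_0\omega_0$. The gradient inequality gives
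$$G(v)\ge A^a(v)+2c\,(r-\langle\omega_0,v\rangle)+|v-v_0|^2\ge A^a(v)+c\,rs^2+r(r-r_0)^2,$$
where we used $r\le1$.

For $j=b$, note that $Rr\le1$. Hence, with constants independent of $R$,
$$|\Phi^b_r|+|\nabla_\omega\Phi^b_r|\le C,\qquad\Phi^b_{rr}\ge2cR-C.$$
Set
$$a:=\Phi^b_r(r_0,\omega_0),\qquad q:=(1+Rr_0^2)\nabla H_{z,r_0}(\omega_0)-ar_0\omega_0.$$
Use (2.2) for $H_{z,r_0}$, together with $\langle\omega_0,\omega\rangle=1-s^2/2$, to obtain
$$\Phi^b(r_0,\omega)\ge\langle q,\omega\rangle+ar_0+(c-C/R)s^2,$$
with equality at $\omega_0$. Taylor's formula in $r$ gives
$$\Phi^b(r,\omega)\ge\Phi^b(r_0,\omega)+a(r-r_0)-Cs|r-r_0|+(cR-C)(r-r_0)^2.$$
For large $R$, the two inequalities imply $\Phi^b(r,\omega)\ge\langle q,\omega\rangle+ar+\frac c2E$. Multiply by $r$. ∎

### 4.3. The composite representation

**THEOREM 4.5.** *Let $f$ have a round ridge along $\mathcal M$ near $\bar x$, and let $\beta:\mathbb R^d\times\mathbb R^{k-1}\to\mathbb R^\kappa$ be any nonsingular bilinear map. Each of the following representations holds on a neighborhood of $\bar x$, for suitable adapted coordinates $(u,v)=(u,y,t)$ and a suitable smooth $f_0$.*

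(i) *There is a finite convex function $\theta$ on $\mathbb R^N$, with $\theta(0)=0$ and $0\in\operatorname{int}\partial\theta(0)$, such that*
$$f=f_0+\theta\big(v,\beta(u,y)\big).$$

(ii) *There are a finite sublinear function $\sigma$ on $\mathbb R^{N+1}$ and $R>0$ such that*
$$f=f_0+\sigma\!\left(\frac{\big(v,\ \beta(u,y),\ |v|^2\big)}{1+R|v|^2}\right).$$

*Proof.* Take $R$ and $\gamma$ from Lemma 4.4, and fix $j\in\{a,b\}$. Apply Lemma 4.3 to $\Phi^j$ on $\mathcal D_{1/R}$, obtaining $L$ and $\psi$. Starting from the coordinates of Lemma 4.1, take $y/(1+L|u|^2)$ as the new variable $y$. In these adapted coordinates, the function $G(u,v):=r\psi(u,r,\omega)$ is
$$G=g+R|v|^2\quad(j=a),\qquad G=(1+R|v|^2)\,g\quad(j=b).$$
We work on $|u|\le1/L$, $|v|\le1/R$.

Fix $(u_0,v_0)$ with $v_0\ne0$. Multiply (4.2) by $r$, and add (4.5) with $z=(u_0,1+L|u_0|^2)$. The terms in $E$ cancel, leaving

$$G(u,v)\ge A^j(v)+\langle p,\ \beta(u,y)-\beta(u_0,y)\rangle\quad\text{for all }(u,v),\tag{4.6}$$

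with equality at $(u_0,v_0)$.

For $j=a$, the right side is an affine function of $(v,\beta(u,y))$, because $\beta(u_0,y)$ is linear in $y$. These affine functions on $\mathbb R^N$ have uniformly bounded coefficients. Since $G\ge c|v|$, all linear functions of sufficiently small norm also minorize $G$ after composition with $(v,\beta(u,y))$. Let $\theta$ be the supremum of both families.

Then $\theta$ is finite and convex, and $\theta(v,\beta(u,y))=G(u,v)$ for $v\ne0$. By continuity this also holds for $v=0$. Thus $\theta(0)=0$, and the second family shows that $0\in\operatorname{int}\partial\theta(0)$. Absorbing $-R|v|^2$ into $f_0$ proves (i).

For $j=b$, the right side of (4.6) is a *linear* function of $(v,\beta(u,y),|v|^2)$. Let $\sigma$ be the supremum of these linear functions. As before, $\sigma(v,\beta(u,y),|v|^2)=G$. Dividing by $1+R|v|^2$ proves (ii). ∎

Part (ii) says that every function with a round ridge belongs to the decomposable class of [16], with an inner map that vanishes on $\mathcal M$.

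**COROLLARY 4.6.** *A function with a round ridge near $\bar x$ is partly smooth relative to $\mathcal M$. It has a `pdg` structure along $\mathcal M$ at $\bar x$ of size $N$, with smooth primal functions and compact $\Delta$. This structure has a transversal, primal feasible basic index set $K$ with $\mathcal M_K=\mathcal M$.*

*Proof.* Let $\varphi=(v,\beta(u,y))$, regarded as a function of $x$, so that $\varphi^{-1}(0)=\mathcal M$ locally. By Theorem 4.5(i) and the chain rule [4, Theorem 2.3.10], $f$ is regular and
$$\bar\partial f(x)=\nabla f_0(x)+J\varphi(x)^\top\partial\theta(0)\qquad(x\in\mathcal M).$$
Together with Lemma 2.2, this gives partial smoothness.

Take $m_1=0$, $m_2=N$, $\mathcal P=\mathcal M\cap B$ and $\Delta=\{1\}\times\partial\theta(0)$. Conditions (i) and (iii) of Section 2.1 are immediate, and (ii) follows from $0\in\operatorname{int}\partial\theta(0)$. Take $K=\{0,1,\dots,k\}$. ∎

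The same data give a `pdg` structure for any lower semicontinuous function that has the same values and Clarke subdifferentials as $f$ on $\mathcal M$.

*Example* **(continuation of Example 3.3).** This function already satisfies the conclusion of Lemma 4.1. We can take $\beta(u,y)=uy$. The structure has size $3$, and in the original coordinates
$$(\varphi_1,\varphi_2,\varphi_3)=\Big(\frac{y}{1+Lu^2},\ t,\ \frac{uy}{1+Lu^2}\Big).$$

## 5. The number of multipliers cannot be reduced

### 5.1. An identity forced by a small structure

Fix adapted coordinates and a point $u$. Suppose that there are a set $\Delta'\subset\mathbb R^m$ and $C^1$-maps $b(\cdot)\in\mathbb R^k$ and $T(\cdot)\in\mathbb R^{m\times k}$ such that

$$b(u')+T(u')^\top\Delta'\subseteq\mathcal C(u')\ \text{ for all $u'$ near $u$, with equality at }u'=u.\tag{5.1}$$

The set $\Delta'$ need not be bounded.

**LEMMA 5.1.** *If* (5.1) *holds, then $m\ge k$. Moreover, there are bilinear maps $\Xi$, $\Gamma$, $\Lambda$ on $\mathbb R^d\times\mathbb R^k$, with values in $\mathbb R^{m-k}$, $\mathbb R^k$, $\mathbb R$ respectively, such that*

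$$\langle h_u(u,\omega),\xi\rangle=\langle\nabla_vh(u,\omega),\Gamma(\xi,\omega)\rangle+\Lambda(\xi,\omega)\quad\text{whenever }\ \Xi(\xi,\omega)=0,\ |\omega|=1.\tag{5.2}$$

*Proof.* Since $\mathcal C(u)$ has interior, $T(u)$ is injective. Choose a complement of its range, identify it with $\mathbb R^{m-k}$, and decompose
$$\big(DT(u)\xi\big)\,w=T(u)\,\Gamma(\xi,w)+\Xi(\xi,w).$$
Given $\omega$, choose $\alpha\in\Delta'$ with $b(u)+T(u)^\top\alpha=\nabla_vh(u,\omega)$. By (5.1), the function
$$u'\mapsto h(u',\omega)-\langle b(u'),\omega\rangle-\langle\alpha,T(u')\omega\rangle$$
is nonnegative, and it vanishes at $u$. Its derivative there is therefore zero. When $\Xi(\xi,\omega)=0$, this says
$$\langle h_u(u,\omega),\xi\rangle=\langle Db(u)\xi,\omega\rangle+\langle\nabla_vh(u,\omega)-b(u),\ \Gamma(\xi,\omega)\rangle.$$
Set $\Lambda(\xi,w):=\langle Db(u)\xi,w\rangle-\langle b(u),\Gamma(\xi,w)\rangle$. ∎

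The identity depends on finitely many parameters. We show next that, when $m<N$, it must hold in infinitely many directions, and that this is exceptional.

### 5.2. Generic ridges

Let $D:=d(1+kN)$. Let $\mathcal Q$ be the space of polynomials $Q(u,v)$ that are affine in $u$ and homogeneous of degree $2D$ in $v$. Define
$$f_Q:=f+|v|^{1-2D}Q(u,v),\qquad h_Q:=h+|v|^{1-2D}Q(u,v),$$
where the added term is zero at $v=0$.

Suppose that $f$ has a round ridge over the closure of a bounded open set $\Omega$ of values of $u$, in one adapted chart. For small $Q$, the function $f_Q$ then has a round ridge over $\Omega$, with $h_Q$ in place of $h$.

**LEMMA 5.2.** *For Lebesgue almost every $Q\in\mathcal Q$, there are no $u\in\Omega$ and bilinear maps $\Xi,\Gamma,\Lambda$, with $\Xi$ taking values in $\mathbb R^{\kappa-1}$, for which $h_Q$ satisfies* (5.2).

*Proof.* Call a line $\mathbb R\omega$ *singular* for $\Xi$ if $\Xi(\xi,\omega)=0$ for some $\xi\ne0$. Every $\Xi$ with values in $\mathbb R^{\kappa-1}$ has infinitely many singular lines. Otherwise some hyperplane of $\mathbb R^k$ would contain none of them. The restriction of $\Xi$ to that hyperplane would be a nonsingular map $\mathbb R^d\times\mathbb R^{k-1}\to\mathbb R^{\kappa-1}$, contrary to the definition of $\kappa$.

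So for each $\Xi$ we can choose unit vectors $\xi_i$ and $\omega_i$, $i=0,\dots,D$, with $\Xi(\xi_i,\omega_i)=0$ and the $\omega_i$ pairwise nonparallel. By semialgebraic choice and $C^1$ cell decomposition [5, Chapters 6 and 7], we can partition the space of maps $\Xi$ into finitely many $C^1$-manifolds, on each of which this choice is $C^1$.

Fix one of these manifolds. The parameters $(u,\Xi,\Gamma,\Lambda)$ then range over a manifold of dimension at most
$$d+dk(\kappa-1)+dk^2+dk=D.$$
Consider the $D+1$ equations (5.2) for $h_Q$ at the pairs $(\xi_i,\omega_i)$. They are $C^1$ in the parameters and affine in $Q$.

Their linear part in $Q$ is surjective. To see this, let $P:\mathbb R^k\to\mathbb R^d$ be homogeneous of degree $2D$, and add $\langle u'-u,P(v)\rangle$ to $Q(u',v)$. This leaves $\nabla_vh_Q(u,\cdot)$ unchanged, and changes the left side of equation $i$ by $\langle P(\omega_i),\xi_i\rangle$. The values $P(\omega_i)$ can be prescribed freely, since for each $i$ some product of $D$ squares of linear forms vanishes at all $\omega_j$ with $j\ne i$ but not at $\omega_i$.

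The solutions $(u,\Xi,\Gamma,\Lambda,Q)$ thus form a $C^1$-manifold of dimension at most $\dim\mathcal Q-1$. Its projection to $\mathcal Q$ has measure zero. ∎

**THEOREM 5.3.** *Let $f$ and $\Omega$ be as above. For almost every sufficiently small $Q\in\mathcal Q$, the following hold at every point $\bar x\in\Omega\times\{0\}$.*

(i) *Every `pdg` structure for $f_Q$ along $\mathcal M$ at $\bar x$ has size at least $N$.*

(ii) *Suppose that $f_Q=f_0+\theta\circ\varphi$ near $\bar x$, with $f_0$ and $\varphi$ of class $C^2$, $\theta$ finite and convex, and $\varphi$ constant on $\mathcal M$. Then $\varphi$ has at least $N$ components.*

(iii) *No `pdg` structure for $f_Q$ at $\bar x$, of any size and for any $\mathcal P$, has a primal feasible basic index set that is dual feasible for all subgradients.*

*Proof.* Take $Q$ as in Lemma 5.2. If (5.1) held for $f_Q$ with $m<N$, we could append zero rows to $T$ to make $m=N-1$. Lemma 5.1 would then contradict Lemma 5.2. So (5.1) implies $m\ge N$ at every $u\in\Omega$.

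In (ii), the chain rule and Lemma 2.2 give (5.1) with $\Delta'=\partial\theta(\varphi(\bar x))$. This proves (ii).

Now consider a `pdg` structure, a point $x\in\mathcal M$, and a set $I$ of indices such that:

(a) near $x$, the manifold $\mathcal M$ lies in $\mathcal P$ and the functions in $I$ are active on it;

(b) every subgradient at $x$ has a multiplier in $\Delta$ supported in $I$.

Restrict to the multipliers supported in $I$, and eliminate one of them using the fact that the $f_i$-multipliers sum to one. Taking $v$-components of the gradients gives (5.1) with $m=|I|-1$. Hence

$$|I|-1\ge N.\tag{5.3}$$

To prove (i), note that each function is active on a relatively closed subset of $\mathcal M$. The boundaries of these finitely many sets are nowhere dense. So, arbitrarily near $\bar x$, there is an open subset of $\mathcal M$ on which the set $I$ of active indices is constant. At its points (a) and (b) hold, and (5.3) gives $m_1+m_2\ge N$.

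To prove (iii), suppose that $K$ is such an index set. By [13, Theorem 7.3], $K$ is transversal and $\bar\partial f_Q$ is inner semicontinuous at $\bar x$ relative to $\mathcal M_K$. Hence the subdifferential is not a singleton at nearby points of $\mathcal M_K$. Since $f_Q$ is smooth off $\mathcal M$, it follows that $\mathcal M_K\subseteq\mathcal M$ near $\bar x$.

Both manifolds have dimension $d$, so they coincide near $\bar x$. Then (a) and (b) hold with $x=\bar x$ and $I=K$. But $|K|-1=k<N$, contrary to (5.3). ∎

Part (iii) shows that the hypotheses of [13, Theorem 7.4] fail for generic round ridges, although these functions are partly smooth and `pdg`-structured. Convexity does not lower the count.

**COROLLARY 5.4.** *For every $d\ge1$ and $k\ge2$, there is a convex semialgebraic function on $\{|u|<1\}\times\mathbb R^k$, with a round ridge along $\{v=0\}$, whose smallest `pdg` structure along the ridge has size exactly $N(d,k)$ at every point of the ridge.*

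*Proof.* Apply Theorem 5.3 to $f=|u|^2+|v|^2+|v|$, with $\Omega$ the open unit ball. For small $Q$ and $v\ne0$, the $uu$-block of $\nabla^2f_Q$ is $2I$. The $vv$-block is at least $2I$, because $h_Q(u,\cdot)$ is convex. The mixed block is homogeneous of degree zero in $v$ and is uniformly small. Hence $f_Q$ is convex. The upper bound is Corollary 4.6. ∎

*Example* **(conclusion of Example 3.3).** No perturbation is needed for this function. A structure of size $2$ along the ridge would give (5.2) at some $u$ with $\Xi=0$, hence for all $\omega$. Split the matrix $\Gamma(1,\cdot)$ into its scalar, skew and traceless symmetric parts. The identity becomes
$$\sin^3\vartheta=ah+bh_\vartheta+\big(h\mu+\tfrac12h_\vartheta\mu_\vartheta\big)+\nu,\qquad h=1+u\sin^3\vartheta,$$
where $a,b$ are constants and $\mu,\nu$ are pure harmonics of frequencies $2$ and $1$.

For $u=0$, the right side has no term of frequency $3$, while the left side does. For $u\ne0$, the terms of frequency $5$ force $\mu=0$, and the mean value then forces $a=0$. The right side is left with no term in $\sin3\vartheta$, which is again a contradiction. The least size is therefore $3$.

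## 6. Links to spheres and convex bodies

### 6.1. Values of the count

Write $a=2^{4i+j}\cdot(\text{odd})$ with $0\le j\le3$, and let $\rho(a):=8i+2^j$ be the Hurwitz–Radon number. We use two classical results, for which see [17, Chapter 12].

- (Hurwitz, Radon, Adams [1].) We have $a\#b=a$ if and only if $b\le\rho(a)$. This holds if and only if $S^{a-1}$ carries $b-1$ pointwise independent continuous tangent vector fields.
- (Hopf, Stiefel.) If $a\#b\le m$, then $\binom mj$ is even whenever $m-a<j<b$.

By Corollaries 4.6 and 5.4, $N(d,k)$ is the least size that suffices for all round ridges of dimension $d$ and codimension $k$.

**COROLLARY 6.1.** *Let $d\ge1$, $k\ge2$ and $n=d+k$.*

(i) *We have $n\le N(d,k)\le n+k-2$. The upper bound is attained if $\binom{n-3}{k-2}$ is odd.*

(ii) *$N(d,k)=n$ if and only if $S^{d-1}$ carries $k-2$ pointwise independent vector fields.*

(iii) *$N(d,k)=2k-1$ if and only if $d\le\rho(k-1)$.*

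(iv) *For $k\in\{2,3,5,9\}$, we have $N(d,k)=k+(k-1)\lceil d/(k-1)\rceil$.*

*Proof.* Put $b=k-1$. The bounds in (i) are (2.4). Equality follows from the Hopf–Stiefel condition with $m=d+b-2$ and $j=b-1$. Parts (ii) and (iii) follow from the first result above and the symmetry of $\#$.

In (iv), let $\mathbb A$ be the real numbers, complex numbers, quaternions or octonions, of dimension $b$. Multiplication $\mathbb A^{\lceil d/b\rceil}\times\mathbb A\to\mathbb A^{\lceil d/b\rceil}$ gives the upper bound. For $m=b\lceil d/b\rceil-1$, the coefficient $\binom m{b-1}$ is odd by Lucas's theorem, and $m-d<b-1$. The Hopf–Stiefel condition gives the lower bound. ∎

| | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ |
|---|---|---|---|---|---|---|---|---|---|
| $k=2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| $k=3$ | 5 | 5 | 7 | 7 | 9 | 9 | 11 | 11 | 13 |
| $k=5$ | 9 | 9 | 9 | 9 | 13 | 13 | 13 | 13 | 17 |
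| $k=9$ | 17 | 17 | 17 | 17 | 17 | 17 | 17 | 17 | 25 |

TABLE 6.1. *Values of $N(d,k)$.*

### 6.2. Families of convex bodies and norms

Call a family of convex bodies $\mathcal C(u)\subset\mathbb R^k$, $u\in\mathbb R^d$, *round* if its support function $h(u,v)$ has a round ridge along $\{v=0\}$.

**COROLLARY 6.2.** *Let $d\ge1$ and $k\ge2$. Locally in $u$, every round family has the form*
$$\mathcal C(u)=b(u)+T(u)^\top\Delta',$$
*with $b$ and $T$ smooth and $\Delta'$ a fixed convex body in $\mathbb R^{N(d,k)}$. If each $h(u,\cdot)$ is a norm, then locally $h(u,v)=\|T(u)v\|$ for one norm on $\mathbb R^{N(d,k)}$. In neither statement can the dimension be lowered in general, even if $b$ and $T$ are only required to be $C^1$.*

*Proof.* Apply Corollary 4.6 to $f=h$ and take $v$-components. In the symmetric case,
$$\mathcal C(u)=\tfrac12\big(\mathcal C(u)-\mathcal C(u)\big)=T(u)^\top\tfrac12(\Delta'-\Delta').$$
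Let $\|\cdot\|$ be the support function of $\frac12(\Delta'-\Delta')$.

Conversely, either representation implies (5.1). The perturbations in Section 5.2 are even in $v$, so small perturbations of $h=|v|$ are round families of norms. Lemmas 5.1 and 5.2 give the lower bound for almost all of them. ∎

## 7. Conclusion

For a round ridge, a fixed multiplier set always exists locally. It is the subdifferential at the origin of a convex function that represents $f$ on a full neighborhood. Generically, its least dimension is $k+d\#(k-1)$. The first $k$ multipliers account for $\mathcal V$. The others record $h_u(u,\omega)$, the speed at which each supporting hyperplane of the subdifferential moves along $\mathcal U$.

The results are local and use both smoothness and positive curvature. The lower bound is generic, and special functions such as those of Example 3.1 need fewer multipliers. If the outer function must be finite and sublinear, with the inner map vanishing on $\mathcal M$, then Theorems 4.5(ii) and 5.3(ii) place the least generic dimension at $N$ or $N+1$. We have not determined which. Finally, $a\#b$ is not known for all $a$ and $b$, and evaluating $N(d,k)$ in general is equivalent to that classical problem.
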